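\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\need}{\mathsf{need}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator*{\best}{best}

\title{On Satisficing and Optimization in Discounted-Sum Games with Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A controller in a quantitative game can \emph{optimize}, by making moves of least cost, or \emph{satisfice}, by keeping the cost at or below a threshold. Bansal, Chatterjee and Vardi argued that satisficing is the easier task for discounted-sum costs. In their finite games, however, both tasks take polynomial time for a fixed discount factor. This work separates the two problems in games where the controller must also keep one or more batteries of unbounded capacity from running out.

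Fix any rational discount factor $d>1$. With one battery, we prove that finite optimal costs are rational, and compute them in pseudo-polynomial time. If battery updates are unary and the initial charge is binary, satisficing is in P, while deciding whether a move is optimal is PSPACE-complete. If updates and costs are both binary, both problems are EXPTIME-complete. With two batteries, optimality of a move is undecidable, even on a family of single-player instances where satisficing takes polynomial time. For integer $d$, satisficing is in P for all games with a fixed number of batteries, provided costs, updates and charges are unary and the threshold is given by its base-$d$ expansion.
\end{abstract}

\section{Introduction}

Specifications in planning and reactive synthesis often mix two kinds of quantitative requirements. A \emph{hard} requirement, such as never exhausting a battery, is modeled by an energy game~\cite{CAHS03,BFLMS08}. A \emph{soft} requirement, such as doing a job cheaply, is commonly modeled by the discounted sum of costs~\cite{Shapley53,ZP96}. For the soft requirement one may ask for the best solution, or only for one that meets a threshold.

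Bansal, Chatterjee and Vardi~\cite{BCV21} call the second task \emph{satisficing}, and propose it as a cheaper alternative to optimization. For integer discount factors they solve it with comparator automata, in time linear in the game graph, which beats value iteration. Later work carried this approach to fractional discount factors by approximation~\cite{BKVW22}, to several agents~\cite{RBV23}, and to stochastic models~\cite{BGRRV26}. The comparison in~\cite{BCV21} is, however, between two algorithms. For a fixed discount factor, both problems are in P. This leaves the question of whether optimization is inherently harder than satisficing in a natural class of games.

This work answers the question for discounted-sum games with \emph{batteries}. Every edge has a cost and changes the charge of each battery. The controller must keep all charges non-negative and, subject to that, wants a small discounted sum. Battery life is the motivating example of~\cite{BCV21}, but a charge is not discounted, so it needs a counter of its own. Energy constraints have been combined with parity~\cite{CD12} and mean-payoff~\cite{BHRR19} objectives. We know of no earlier exact solution for their combination with discounted sums.

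Satisficing asks whether the controller can ensure cost at most $v$. We phrase optimization as the question of whether a given move is optimal, so that no lower bound is due merely to the length of the optimal cost. Table~\ref{tab} lists the results.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{llllll}
\hline
Batteries & Updates & Costs & Fixed $d$ & Satisficing & Optimization\\
\hline
1 & unary & binary & rational & in P & PSPACE-c.\\
1 & binary & unary & integer & as energy games & PSPACE-c.\\
1 & binary & binary & rational & EXPTIME-c. & EXPTIME-c.\\
fixed $k\ge2$ & unary & unary & integer & in P & undecidable\\
\hline
\end{tabular}
\medskip
\caption{Complexity of the two problems (c.\ stands for complete). The initial charge is binary in the first three rows and unary in the last. The threshold is a fraction in binary in rows 1 and 3, and an eventually periodic base-$d$ expansion in rows 2 and 4.}
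\label{tab}
\end{table}

We begin with one battery and an arbitrary rational discount factor (\S\ref{sec:one}). Comparators do not apply to non-integer factors, and value iteration only approximates, since there are infinitely many configurations. At a large charge, we show that the extra cost caused by the battery is either exactly zero or lies between two exponentials in the charge. This lets us cut the game at a pseudo-polynomial height \emph{without any error}. With unary updates, satisficing is then in P even for a binary initial charge, whereas optimization is PSPACE-complete.

We next allow binary updates (\S\ref{sec:comp}). For integer discount factors and unary costs, satisficing reduces to energy games by a direct use of the comparators of~\cite{BCV21}, and we show that optimization stays in PSPACE. Binary costs make both problems EXPTIME-complete.

A second battery widens the gap from PSPACE to undecidability (\S\ref{sec:two}). For every rational discount factor we give one single-player game, and a family of initial charges, on which no algorithm selects optimal moves although satisficing takes polynomial time. Finally, with one battery and unary updates, we extend exact satisficing to $\omega$-regular goals for every rational discount factor (\S\ref{sec:temp}).

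Several ingredients have earlier sources. That only optimal edges of the battery-free game matter at large charges is a turnpike property in the sense of Shapiro~\cite{Shapiro68}. Our PSPACE lower bound uses the idea behind the hardness of unary alternating automata~\cite{JS07}. The closest hardness result we know is that for Markov decision processes with a binary horizon~\cite{BKNPS19}. Our undecidability proof uses discounting to impose priorities, which are known to give Petri nets the power of counter machines~\cite{Hack76}.

In summary, batteries turn the advantage of satisficing into a gap between the problems themselves. The gap concerns exact optimality, as it must: binary search over thresholds finds the optimal cost to polynomially many digits.

\section{Preliminaries}

\subsection{Games with batteries}

\paragraph{Games and plays.}
A rational discount factor $d=p/q>1$ is fixed throughout. A \emph{game with $k$ batteries} is a tuple $G=(V=V_0\uplus V_1,E,\gamma,\eta)$. Here $(V,E)$ is a finite directed multigraph in which every state has an outgoing edge, $\gamma:E\to\Z$ gives \emph{costs}, and $\eta:E\to\Z^k$ gives \emph{updates}. The \emph{environment} moves from $V_0$ and the \emph{controller} from $V_1$. A strategy chooses the next edge from the path so far. We write $n=|V|$, let $\mu,W\ge1$ bound the absolute values of costs and updates, and put $M=\mu d/(d-1)$.

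A \emph{configuration} is a pair $(s,c)\in V\times\N^k$, and $c$ is its \emph{charge}. For an edge $e$ from $s$ to $s'$, let $(s,c)e=(s',c+\eta(e))$. A \emph{play} from $(s,c)$ is an infinite path $e_0e_1\dots$ from $s$. It is \emph{safe} if no component of the charge ever becomes negative. Its \emph{discounted sum} is $\sum_t\gamma(e_t)d^{-t}\in[-M,M]$. Its \emph{cost} is its discounted sum if it is safe, and $\infty$ otherwise.

An \emph{idle} state has only a loop with zero cost and update. A \emph{dead} state has only a loop that decrements a battery.

\paragraph{Safe configurations.}
A configuration is \emph{safe} if the controller can make all plays from it safe. An edge is \emph{allowed} at a safe configuration if it leads to a safe configuration. At a safe configuration, the controller always has an allowed edge, and all edges of the environment are allowed.

\paragraph{Budgets.}
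For a threshold $v$, the \emph{budgets} along a play are $g_0=v$ and $g_{t+1}=d(g_t-\gamma(e_t))$. They are a form of the recoverable gap~\cite{BH14,BCV21}. For each $t$, the play has discounted sum at most $v$ iff its suffix from time $t$ has discounted sum at most $g_t$.

\subsection{Known results}\label{sec:known}

\paragraph{Games without batteries.}
Their optimal costs satisfy the usual min-max equations, are rationals with denominator at most $p^{2n}$, and are computable in polynomial time for fixed $d$~\cite{ZP96,BCV21}.

\paragraph{Energy games.}
An \emph{energy game} asks whether a configuration is safe when $k=1$. This problem is in $\mathrm{NP}\cap\mathrm{coNP}$. The least charge $\need(s)$ that is safe at $s$ is either $\infty$ or at most $nW$, and is computable in time polynomial in $|E|$ and $W$. If $\need(s)=\infty$, the environment has a memoryless strategy under which every cycle reachable from $s$ has negative total update~\cite{BFLMS08,BCDGR11}.

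\paragraph{Several batteries.}
Safety of a configuration is decidable for any number of batteries. For fixed $k$ it is decidable in polynomial time when the updates and the charge are unary~\cite{JLS15}.

\section{Satisficing via Truncation}\label{sec:one}

This section solves games with one battery for every rational discount factor. \S\ref{sec:problems} defines the two problems for any number of batteries. \S\ref{sec:excess} bounds the effect of one battery on the optimal cost, \S\ref{sec:trunc} derives the algorithms, and \S\ref{sec:pspace} gives the complexity of optimization.

\subsection{The two problems}\label{sec:problems}

\begin{definition}[Satisficing problem]
Given a game, a configuration and $v\in\Q$, decide whether the controller has a strategy under which every play from the configuration has cost at most $v$.
\end{definition}

The \emph{optimal cost} $\Opt(s,c)$ is the infimum, over controller strategies, of the supremum of the costs of the resulting plays. We set it to $\infty$ if $c$ has a negative component. Below, $\best$ denotes a minimum at controller states and a maximum at environment states.

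\begin{lemma}\label{lem:bellman}
$\Opt$ is non-increasing in the charge, and is finite exactly on safe configurations. There it is the unique bounded solution of
\begin{equation}\label{eq:bellman}
\Opt(s,c)=\best_{e\ \mathrm{allowed}}\Big(\gamma(e)+\tfrac1d\,\Opt((s,c)e)\Big).
\end{equation}
The controller can satisfice with threshold $v$ iff $\Opt(s,c)\le v$.
\end{lemma}
\begin{proof}
The right-hand side of~\eqref{eq:bellman} is a contraction on bounded functions on the safe configurations. Let $F$ be its fixed point. If the controller always takes a minimizing edge for $F$, then the play is safe and, by telescoping, costs at most $F(s,c)$. Conversely, a strategy that guarantees a finite cost uses only allowed edges. Against it, the environment obtains at least $F(s,c)$ by taking maximizing edges. Hence $\Opt=F$ and the infimum is attained. Monotonicity holds since a safe strategy stays safe with more charge.
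\qed
\end{proof}

An allowed edge is \emph{optimal} if it attains the $\best$ in~\eqref{eq:bellman}.

\begin{definition}[Optimization problem]
Given a game, a safe configuration $(s,c)$ with $s\in V_1$, and an edge $e$ leaving $s$, decide whether $e$ is optimal at $(s,c)$.
\end{definition}

\subsection{One battery: bounds on the excess cost}\label{sec:excess}

Let $k=1$ for the rest of \S\ref{sec:one}. Delete the states with $\need(s)=\infty$ and the edges into them. This removes no allowed edge. Now every configuration with charge at least $nW$ is safe.

Let $\val(s)$ be the optimal cost of the remaining game when the battery is ignored. The \emph{slack} of an edge $e$ from $s$ to $s'$ is
\[
r(e)=\gamma(e)+\val(s')/d-\val(s),
\]
and $e$ is \emph{tight} if $r(e)=0$. Every state has a tight edge. Controller edges have $r(e)\ge0$ and environment edges have $r(e)\le0$. By the bound on denominators, every non-zero slack has absolute value at least $\varepsilon=p^{-4n-1}$.

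The \emph{excess} of a safe configuration is $X(s,c)=\Opt(s,c)-\val(s)$. By~\eqref{eq:bellman}, $X$ is the fixed point of the monotone contraction
\[
(\B Y)(s,c)=\best_{e\ \mathrm{allowed}}\Big(r(e)+\tfrac1d\,Y((s,c)e)\Big).
\]
Since $\B0\ge0$, we have $X\ge0$.

\begin{lemma}\label{lem:upper}
If $t\in\N$ and $c\ge(n+t)W$, then $X(s,c)\le2Md^{-t}$.
\end{lemma}
\begin{proof}
For $t=0$, use $|\Opt|,|\val|\le M$. For $t>0$, every successor has charge at least $(n+t-1)W$, so every edge is allowed. Apply the induction hypothesis, to a tight edge at a controller state and to all edges at an environment state.
\qed
\end{proof}

Put $h=W\big(n+1+\lceil\log_d(2M/\varepsilon)\rceil\big)$. Then $nW\le h=O(W(n+\log\mu))$. By Lemma~\ref{lem:upper}, all successors of a configuration with charge at least $h$ are safe and have excess at most $\varepsilon$.

\begin{corollary}\label{cor:tight}
Let $c\ge h$ and $0\le Y\le X$. Only tight edges attain the $\best$ in $(\B Y)(s,c)$, and so
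\begin{equation}\label{eq:tight}
(\B Y)(s,c)=\tfrac1d\best_{e\ \mathrm{tight}}Y((s,c)e).
\end{equation}
\end{corollary}
\begin{proof}
A tight edge contributes a number in $[0,\varepsilon/d]$. Any other edge contributes at least $\varepsilon$ at a controller state, and at most $-\varepsilon+\varepsilon/d<0$ at an environment state.
\qed
\end{proof}

An upper bound on the excess only yields approximations. To be exact we also need a lower bound. Let $G^\circ$ be the game restricted to tight edges. Call $s$ \emph{free} if some charge is safe at $s$ in $G^\circ$.

\begin{lemma}\label{lem:dichotomy}
Let $(s,c)$ be safe.
\begin{enumerate}
\item If $s$ is free and $c\ge2h$, then $X(s,c)=0$.
\item If $s$ is not free, then $X(s,c)\ge\varepsilon\, d^{-n(c+nW+2)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Item 1, let $Z$ be the set of $(s',c')$ such that $c'\ge h$ and $(s',c'-h)$ is safe in $G^\circ$. It contains $(s,c)$, because $h\ge nW$. From a configuration in $Z$, the controller has a tight edge into $Z$, and all tight edges of the environment lead into $Z$. By~\eqref{eq:tight}, $\sup_Z X\le\frac1d\sup_Z X$. Hence $X=0$ on $Z$.

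For Item 2, let $\ell=n(c+nW+2)$. Let the controller take optimal edges. As long as all edges are tight, let the environment follow a memoryless strategy of $G^\circ$ that makes all reachable cycles negative. A path of $\ell$ edges decomposes into a simple path and at least $c+nW+1$ simple cycles. If the first $\ell$ edges of the play were tight, their total update would be less than $-c$. But the play is safe. So one of these edges is not tight. The first such edge is the controller's, and its slack is at least $\varepsilon$. Each step $e$ of the play, taken at a configuration $(s',c')$, satisfies $X(s',c')\ge r(e)+X((s',c')e)/d$. Hence $X(s,c)\ge\varepsilon d^{-\ell}$.
\qed
\end{proof}

\subsection{One battery: exact truncation}\label{sec:trunc}

For $H\in\N$, let $\B_HY$ agree with $\B Y$ at charges up to $H$, and be $0$ above $H$. This is again a monotone contraction. Let $X_H$ be its fixed point. From $\B_H0\ge0$ and $\B_HX\le X$ we get $0\le X_H\le X$.

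At large charges, the excess is multiplied by $d$ along each optimal edge. An optimal play with positive excess therefore cannot climb to charges where all excesses are much smaller. The next lemma turns this observation into a bound.

\begin{lemma}\label{lem:trunc}
For an integer $L\ge2h$, put
\[
\ell=n(L+W+nW+2),\qquad\theta=\varepsilon d^{-\ell},\qquad H=h+W\ell=O(nWL).
\]
Let $R$ be the set of safe configurations that have charge at most $L$, or excess $0$, or excess at least $\theta$. Then $R$ is closed under optimal edges, its members with charge above $H$ have excess $0$, and $X_H=X$ on $R$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dichotomy}, $R$ contains every safe configuration with charge at most $L+W$. So all allowed edges at charges up to $L$ lead into $R$. Above $L$, an optimal edge multiplies the excess by $d$, by Corollary~\ref{cor:tight}. This proves closure. Above $H\ge L$, the excess is less than $\theta$ by Lemma~\ref{lem:upper}, which proves the second claim.

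Let $\Delta=\sup_R(X-X_H)\ge0$. We show that $X(s,c)-X_H(s,c)\le\Delta/d$ for all $(s,c)\in R$, which gives $\Delta=0$. This is clear if $X(s,c)=0$. Otherwise $c\le H$, and so $X_H(s,c)=(\B X_H)(s,c)$. If $c\le L$, the inequality holds because all allowed successors are in $R$.

Suppose that $c>L$. Then $X(s,c)\ge\theta$, and~\eqref{eq:tight} applies to both $X$ and $X_H$. At a controller state, every tight successor has excess at least $dX(s,c)$ and is therefore in $R$. At an environment state, some tight successor has excess $dX(s,c)$ and is in $R$. At these successors $X_H\ge dX(s,c)-\Delta$. In both cases $X_H(s,c)\ge X(s,c)-\Delta/d$.
\qed
\end{proof}

\begin{theorem}\label{thm:exact}
Fix a rational $d>1$. In a game with one battery, $\Opt(s,c)$ is $\infty$ or rational. It can be computed in time polynomial in $|E|$, $\log\mu$, $W$ and $c$.
\end{theorem}
\begin{proof}
Compute $\need$, and return $\infty$ if $c<\need(s)$. Otherwise compute $\val$, and apply Lemma~\ref{lem:trunc} with $L=\max(c,2h)$. The function $X_H$ is the optimal cost of a game without batteries. Its states are the safe configurations with charge at most $H$, together with an idle state that replaces all higher configurations. Its costs are the slacks, which become integers of polynomial length after scaling. Solve this game, and return $\val(s)+X_H(s,c)$.
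\qed
\end{proof}

For satisficing, the dependence on the magnitude of $c$ can be removed.

\begin{theorem}\label{thm:sat}
Fix a rational $d>1$. With one battery and unary updates, the satisficing problem is in P, even if the costs, the charge and the threshold are binary.
\end{theorem}
\begin{proof}
Reject if $(s,c)$ is not safe, or if $v<\val(s)$. If $v>\val(s)$, Lemma~\ref{lem:upper} gives a polynomially bounded $c_1$ such that $X(s,c)<v-\val(s)$ whenever $c\ge c_1$. Accept in that case. If $v=\val(s)$ and $c\ge2h$, accept iff $s$ is free, as justified by Lemma~\ref{lem:dichotomy}. In all remaining cases $c$ is polynomially bounded, and Theorem~\ref{thm:exact} applies.
\qed
\end{proof}

\subsection{Worst-case complexity of optimization}\label{sec:pspace}

At a large charge, a short threshold can only tell whether the excess is zero. An optimal controller must compare two positive excesses.

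\begin{theorem}\label{thm:pspace}
Fix a rational $d>1$. With one battery, unary updates, and binary costs and charge, the optimization problem is PSPACE-complete. Hardness holds with costs in $\{0,1,2\}$, updates in $\{-1,0\}$, and a unique optimal edge at the given configuration.
\end{theorem}
\begin{proof}
\emph{Membership.} Apply Lemma~\ref{lem:trunc} with $L=\max(c+W,2h)$. Then $H$ has polynomially many bits, and it suffices to find $X_H$ at $(s,c)$ and at its safe successors. Up to charge $2h$ we have $X_H=X$, and Theorem~\ref{thm:exact} computes these \emph{low values} in polynomial time.

From a configuration with charge in $(2h,H]$, follow edges that attain the $\best$ for $X_H$. By~\eqref{eq:tight}, each step within this range multiplies $X_H$ by $d$. If the walk first exceeds $H$ or repeats a configuration, its initial value was $0$. Otherwise it reaches a low value within $nH$ steps. So every value of $X_H$ has the form $zd^{-t}$, where $z$ is $0$ or a low value and $t\le nH$. Store it as the pair $(z,t)$, with $t$ in binary. Two non-zero pairs can be compared in polynomial time: either their exponents differ by a polynomial amount, or the exponents alone decide.

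Now guess the pairs for the charges $2h+1,\dots,H$ in turn. Keep a window of $2W+1$ charges and verify the fixed-point equations~\eqref{eq:tight}, using the low values below the range and $0$ above it. These equations have a unique solution, so every successful guess gives $X_H$. If $c\le2h$, Theorem~\ref{thm:exact} already decides the instance. Otherwise $e$ is optimal iff it is tight and $X_H((s,c)e)=dX_H(s,c)$. Savitch's theorem gives membership in PSPACE.

\emph{Hardness.} Given a polynomial-space machine and its input, build a circuit $f:\{0,1\}^m\to\{0,1\}^m$ for one step of the machine. Let halting configurations be fixed points, and let the first bit signal acceptance. If $x$ is the initial configuration, the machine accepts iff the first bit of $f^{2^m}(x)$ is $1$.

Represent every bit by two rails, itself and its negation, so that only AND and OR gates are needed. Make the circuit layered, of depth $a$, and identify each input with the corresponding output. Let $\beta_0$ assign the code of $x$ to the outputs and $0$ to all other gates. Let $\beta_{t+1}(u)$ be the result of applying gate $u$ to the values under $\beta_t$ of the gates that feed it. Then $\beta_{a2^m}$ assigns the code of $f^{2^m}(x)$ to the outputs.

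Fix an integer $\kappa\ge2$ with $d^\kappa>2$. Each gate $u$ becomes a controller state with two options.
\begin{itemize}
\item \emph{Stop} is an edge of cost $2-\beta_0(u)$ to an idle state.
\item \emph{Go} is a path of $\kappa-1$ edges, the first with update $-1$, to a state $u'$. This state belongs to the controller if $u$ is an OR gate, and to the environment otherwise. It has an edge to each gate that feeds $u$.
\end{itemize}
All other costs and updates are zero. We claim that
\[
\Opt(u,c)=d^{-\kappa c}\,(2-\beta_c(u)).
\]
For $c=0$, only Stop is allowed. For $c>0$, Go achieves this value by induction. The value is at most $2d^{-\kappa}<1$, so Go is better than Stop.

Add a controller state with an edge to each rail of the first output bit, and give it charge $a2^m$. Exactly one of the two edges is optimal, and it tells whether the machine accepts.
\qed
\end{proof}

\paragraph{Remark on relative error.}
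Replace the cost $2$ by any integer constant $K\ge2$, and take $d^\kappa>K$. The wrong move then costs $K$ times the optimum. So it is PSPACE-hard even to find a move that is optimal up to a constant factor.

\section{Satisficing via Energy Games}\label{sec:comp}

This section allows binary updates. \S\ref{sec:product} reduces satisficing to safety when $d$ is an integer. \S\ref{sec:tables} uses this reduction to optimize in polynomial space when costs are unary, and \S\ref{sec:exp} treats binary costs.

\subsection{Product with a comparator}\label{sec:product}

The following is a direct application of the comparators of~\cite{BCV21}. We give the construction because the next subsection uses it.

\begin{proposition}\label{prop:product}
Fix an integer $d\ge2$. Satisficing is decidable for any number of batteries. If costs are unary and $v$ is given by its eventually periodic base-$d$ expansion, then it is
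\begin{enumerate}
\item polynomial-time equivalent to energy games for one battery, and
\item in P for any fixed number of batteries with unary updates and charges.
\end{enumerate}
\end{proposition}
\begin{proof}
If a play has discounted sum at most $v$, all its budgets are at least $-M$. Otherwise they tend to $-\infty$. A budget above $M$ stays above $M$. Moreover $g_t\equiv d^tv\pmod1$ and $M\le2\mu$. So if the expansion of $v$ has length $\ell$, at most $O(\mu\ell)$ budgets in $[-M,M]$ can occur.

Record the budget in the state. Merge all budgets above $M$, and move to a dead state when the budget falls below $-M$. The controller satisfices iff the initial configuration of this product is safe. The upper bounds follow from \S\ref{sec:known}. Conversely, an energy game is the case $\gamma=0$ and $v=0$.
\qed
\end{proof}

Energy games are equivalent to mean-payoff games~\cite{BFLMS08}, for which a recent preprint reports polynomial bounds~\cite{MP26}. These would put Item 1 in P. We do not rely on them.

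\subsection{Optimization with unary costs}\label{sec:tables}

Two different optimal costs are separated by a threshold of exponential length. Such a threshold can be processed without storing it, starting from its last digit.

\begin{theorem}\label{thm:tables}
Fix an integer $d\ge2$. With one battery, unary costs, and binary updates and charge, the optimization problem is PSPACE-complete.
\end{theorem}
\begin{proof}
Hardness follows from Theorem~\ref{thm:pspace}. For membership, let $f_g(s)$ be the least $c$ with $\Opt(s,c)\le g$, or $\infty$ if there is none. By Lemma~\ref{lem:bellman},
\begin{equation}\label{eq:f}
f_g(s)=\best_{e:\,s\to s'}\ \max\big(0,\ f_{d(g-\gamma(e))}(s')-\eta(e)\big).
\end{equation}
Also $f_g=\need$ for $g\ge2\mu$, and $f_g=\infty$ for $g<-2\mu$.

For $x\in[0,1)$, let $F_x$ be the table of all $f_{j+x}(s)$ with $j\in\Z$ and $|j|\le2\mu+1$. It has polynomially many entries and determines $f_{j+x}$ for every integer $j$. The entries of $F_0$ are least safe charges in the product of Proposition~\ref{prop:product}. So they have polynomial length and are computable in polynomial space. For a digit $a\in\{0,\dots,d-1\}$, equation~\eqref{eq:f} computes $F_{(a+x)/d}$ from $F_x$. This step increases the largest finite entry by at most $W$.

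An edge $e$ from $s$ to $s'$ is \emph{not} optimal at the safe configuration $(s,c)$ iff some $g$ satisfies $\Opt(s,c)\le g<\gamma(e)+\Opt((s,c)e)/d$. Equivalently,
\begin{equation}\label{eq:witness}
c\ge f_g(s)\qquad\text{and}\qquad c+\eta(e)<f_{d(g-\gamma(e))}(s').
\end{equation}
By Theorem~\ref{thm:exact}, the two optimal costs are infinite or are rationals with at most exponentially many bits. So if such a $g$ exists, there is one with $|g|\le2\mu+1$ and at most exponentially many base-$d$ digits.

Guess its fractional digits from last to first, keeping only a step counter and the last two tables. All entries keep polynomial length. Then guess the integer part, and read~\eqref{eq:witness} off the two tables. Hence non-optimality is in $\mathrm{NPSPACE}=\mathrm{PSPACE}$.
\qed
\end{proof}

\subsection{Binary costs}\label{sec:exp}

With binary costs, the budget can store a word while the battery stores its complement. The controller is then unable to misreport any bit of the word.

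\begin{theorem}\label{thm:exp}
Fix a rational $d>1$. With one battery and all numbers in binary, satisficing and optimization are both EXPTIME-complete.
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{thm:exact}. For hardness we use alternating polynomial space~\cite{CKS81}, in the following form. A machine has bits $x_0,\dots,x_{m-1}$, initially zero, which it visits cyclically. Its control has polynomial size and knows the current index $j$. In each round, the existential or universal owner of the control state picks a transition that reads $x_j$ and overwrites it. Every run ends by accepting or rejecting. Acceptance is EXPTIME-hard, since the control can hold the input and the head position of an alternating polynomial-space Turing machine.

Put $D=d^3$, take $B=\lceil2D^m\rceil$, and let $a_{j,i}=B^iD^{(j-1-i)\bmod m}$. Then $a_{j,i+1}\ge2a_{j,i}$. Hence the sums $\sum_ia_{j,i}y_i$ and $\sum_i2^iy_i$ induce the same strict order on $y\in\{0,1\}^m$. At the start of a round with index $j$, the charge and the budget will be
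\begin{equation}\label{eq:inv}
c=\sum_i2^ix_i,\qquad g=\sum_ia_{j,i}(1-x_i).
\end{equation}
Accordingly, the initial charge is $0$ and $v=\sum_ia_{0,i}$.

A round begins with two edges of zero cost and update. With the first, the controller announces a bit $b$. With the second, the environment accepts or challenges it.

If it accepts, the owner of the control state picks a transition that reads $b$ and writes some $b'$. The controller is the existential player. This edge has update $2^j(b'-b)$ and cost
\[
d^2a_{j,j}(1-b)-B^j(1-b')/d.
\]
The budget becomes $Dg-Da_{j,j}(1-b)+B^j(1-b')$. We have $a_{j+1,j}=B^j$, and $a_{j+1,i}=Da_{j,i}$ for $i\ne j$. So~\eqref{eq:inv} is preserved if $b=x_j$.

If it challenges, the controller chooses bits $y_0,\dots,y_{m-1}$ along $m$ edges and enters an idle state. The choice $y_j=b$ is forced. Choosing $y_i=1$ has update $-2^i$ and cost $0$. Choosing $y_i=0$ has update $0$ and cost $d^{2+i}a_{j,i}$. The controller meets the threshold iff
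\[
\sum_i2^iy_i\le c\qquad\text{and}\qquad\sum_ia_{j,i}(1-y_i)\le g.
\]
Under~\eqref{eq:inv}, these say $y\le x$ and $y\ge x$ in the common order. So the controller survives a challenge iff $b=x_j$.

Make accepting control states idle and rejecting ones dead. If the machine accepts, the controller announces true bits and follows an accepting strategy. This wins, because the budget in~\eqref{eq:inv} is non-negative. Otherwise the environment follows a rejecting strategy and challenges the first false bit. Scaling the costs and $v$ by a common denominator makes them integers of polynomial length. This proves hardness of satisficing.

For optimization, add an initial controller state with two edges of zero cost and update. The first enters the game above. The second leads to an edge of cost $v$ into an idle state. The first is optimal iff the controller can satisfice.
\qed
\end{proof}

\section{Adding a Second Battery}\label{sec:two}

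A battery cannot be tested for being empty, which is why safety is decidable for any number of batteries. This section shows that an \emph{optimal} controller performs such tests of its own accord.

A two-counter machine~\cite{Minsky67} has increment instructions, halting instructions that accept or reject, and tests. A test decrements a counter if it is positive, and otherwise takes a \emph{zero branch}. Fix an integer $\kappa$ with $d^\kappa>2$. For a machine and an outcome $o\in\{\text{accept},\text{reject}\}$, define a single-player game $G_o$ with two batteries as follows.

Each instruction is a state. Each branch of an increment or test is a path of $\kappa$ edges, with its cost and update on the first edge. Increments and decrements have cost $0$ and the corresponding update. A zero branch has cost $1$ and update $0$, and can be taken at any charge. A halting instruction has an edge to an idle state, of cost $0$ if its outcome is $o$ and of cost $1$ otherwise. The \emph{faithful} play from a configuration is the one that follows the machine.

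\begin{lemma}\label{lem:faithful}
In $G_o$, the faithful play is the unique play of least cost.
\end{lemma}
\begin{proof}
The faithful play is safe. Any other safe play first departs from it by taking a zero branch at a positive charge, say at time $t$. It pays an extra $d^{-t}$ there. Afterwards it saves at most $d^{-t}\sum_{i\ge1}d^{-\kappa i}<d^{-t}$.
\qed
\end{proof}

For integer $d$, Proposition~\ref{prop:product} solves satisficing in all these games. To obtain a separation for non-integer $d$ as well, we use a machine whose zero branches are very rare.

\begin{theorem}\label{thm:two}
For every rational $d>1$ there is a single-player game with two batteries, costs in $\{0,1\}$ and updates in $\{-1,0,1\}^2$, with a state $s$ such that the following hold on the configurations $(s,(N,0))$, $N\ge1$.
\begin{enumerate}
\item No computable function of $N$ always returns an optimal edge. In particular, the optimization problem is undecidable.
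\item The satisficing problem is decidable in time polynomial in $N$ and the binary length of $v$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a two-counter machine for which the sets of $x$ such that it accepts, and rejects, from counters $(x,0)$ are recursively inseparable~\cite{Minsky67}. Fix an integer $a$ with $d^{5^a/12}\ge2p$. Since $d\le p$, we have $5^a>12$.

We simulate this machine by a second two-counter machine, which stores counters $(x,y)$ as a number $2^x3^yz$ with $z$ coprime to $6$. It works in phases. Phase $j$ empties the counter holding $N_j$ while writing $N_{j+1}=5^a\rho N_j$ into the other, where $N_1=N$ and $\rho\in\{1,2,3,\frac12,\frac13\}$. While writing, it records $N_{j+1}\bmod6$ in its control, and so learns which of $x,y$ are zero. The first phase has $\rho=1$. Each later phase simulates one instruction by the appropriate $\rho$. When the first machine halts, so does the second, with the same outcome. Phase $j$ consists of $N_j$ decrements, $N_{j+1}$ increments, and one final zero branch.

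Form $G_{\text{accept}}$ and $G_{\text{reject}}$ for the second machine. Let $s$ have an edge of zero cost and update to the initial instruction of each.

\emph{Item 1.} By Lemma~\ref{lem:faithful}, if the machine halts from $(N,0)$ with outcome $o$, then only the edge to $G_o$ is optimal. A computable choice of optimal edges for $N=2^x$ would separate the two inseparable sets.

\emph{Item 2.} Let $T_j$ be the time of the zero branch of phase $j$ in a faithful play from $s$. Since $N_{j+1}\ge2N_j$, we have $\kappa N_{j+1}\le T_j\le4\kappa N_{j+1}$. Therefore
\[
(5^a/12)\,T_j\le T_{j+1}\le12\cdot5^a\,T_j .
\]
Let $b$ be the denominator of $v$. Simulate the machine up to the first phase $j$ with $2^{T_j}\ge2b$, which takes $O(N+\log b)$ steps. If it halts before starting phase $j+1$, we know the optimal cost exactly.

Otherwise, the optimal cost is $S+\tau$, where $S=\sum_{i\le j}d^{-T_i}$ and
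\[
0<\tau<2d^{-T_{j+1}}\le2(2p)^{-T_j}\le\frac1{b\,p^{T_j}}.
\]
The number $v-S$ is an integer multiple of $1/(bp^{T_j})$. Hence $S+\tau\le v$ iff $S<v$, which can be checked in polynomial time.
\qed
\end{proof}

\paragraph{Remark on rationality.}
If the machine does not halt, the last step, which is Liouville's argument, shows that the optimal cost differs from every rational $v$. So the rationality in Theorem~\ref{thm:exact} also fails with two batteries.

\section{Adding Temporal Goals}\label{sec:temp}

In~\cite{BCV21}, satisficing is combined with temporal goals when the discount factor is an integer. With one battery, truncation achieves this for every rational discount factor.

Let the goal be a deterministic parity automaton over state labels. After taking the product, it is a parity condition on the states. A play is \emph{good} if it is safe and satisfies this condition. \emph{Satisficing with the goal} asks for a strategy whose plays are all good and cost at most $v$. A configuration is \emph{viable} if the controller can make all plays from it good. Deciding viability is an \emph{energy parity game}. These games are decidable, and if some charge is viable at a state then so is $nW$~\cite{CD12}.

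\begin{theorem}
Fix a rational $d>1$. With one battery and unary updates, satisficing with a goal given by a deterministic parity automaton is solvable in polynomial time with an oracle for energy parity games with unary updates. The costs, the charge and the threshold may be binary.
\end{theorem}
\begin{proof}
The arguments of \S\ref{sec:excess} and \S\ref{sec:trunc} use two properties of the safe configurations. They are given by a least charge at each state, which is $\infty$ or at most $nW$. Also, the controller can stay among them and the environment cannot leave them. The viable configurations share both properties, and the oracle computes them. So redefine allowed edges with respect to viable configurations, delete the states with no viable charge, and define $\Opt$ by~\eqref{eq:bellman}. Lemmas~\ref{lem:upper}--\ref{lem:trunc} and Theorem~\ref{thm:exact} continue to hold.

The controller loses at a configuration that is not viable, and whenever the budget is less than $\Opt$. It wins whenever the budget is greater than $\Opt$. Indeed, as for discounted-sum parity games~\cite{CHOV17}, it can take optimal edges for $t$ steps and then switch to any strategy with good plays. The cost is at most $\Opt+2Md^{-t}$, and $t$ is arbitrary.

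We claim that for $c\ge2h$, the controller wins from $(s,c)$ with budget $\val(s)$ iff $(s,nW)$ is viable in $G^\circ$. Every play from $s$ has discounted sum $\val(s)+\sum_tr(e_t)d^{-t}$. So a winning strategy uses only tight edges against an environment that does. It shows that $(s,c)$, and hence $(s,nW)$, is viable in $G^\circ$. Conversely, follow a strategy for $(s,nW)$ in $G^\circ$. The charge stays at least $h$ while all edges are tight. If the environment takes another edge, to $(s',c')$, the budget becomes at least $\val(s')+d\varepsilon>\Opt(s',c')$, and the controller wins.

As in Theorem~\ref{thm:sat}, the claim and Lemma~\ref{lem:upper} settle all instances with $c$ above a polynomial bound. For smaller $c$, compute $\Opt(s,c)$. Only the case $v=\Opt(s,c)$ remains. The budget then equals $\Opt$ as long as both players take optimal edges, and the first player to do otherwise loses.

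Apply Lemma~\ref{lem:trunc} with $L=\max(c,2h)$, and compute the optimal edges at all charges up to $H$ by Theorem~\ref{thm:exact}. A play of optimal edges from $(s,c)$ stays in $R$. If it exceeds charge $H$ at a state $s'$, the excess there is $0$ and the budget is $\val(s')$, so the claim names the winner. If it never exceeds $H$, it is safe and costs exactly $v$, so the parity condition names the winner. This is a parity game of polynomial size, which the oracle solves.
\qed
\end{proof}

\section{Concluding remarks}

This work solves discounted-sum games with one battery exactly, and separates satisficing from optimization for every fixed rational discount factor. With one battery, unary updates and a binary charge, the problems are in P and PSPACE-complete respectively. With two batteries, optimization is undecidable on instances where satisficing is polynomial.

Two cases remain open for non-integer discount factors. With one battery, binary updates and unary costs, our only upper bound is EXPTIME. With several batteries, we do not know whether satisficing is decidable on \emph{all} games. By Lemma~\ref{lem:faithful}, a decision procedure would have to compare a rational with the discounted sum over the zero branches of an arbitrary two-counter machine. Theorem~\ref{thm:two} does this only when those branches are rare.

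\begin{thebibliography}{99}

\bibitem{BKNPS19}
N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A. P\'erez, and M.~Shirmohammadi.
On the complexity of value iteration. In \emph{ICALP}, 2019.

\bibitem{BCV21}
S.~Bansal, K.~Chatterjee, and M.~Y. Vardi.
On satisficing in quantitative games. In \emph{TACAS}, LNCS 12651, pages 20--37, 2021.

\bibitem{BKVW22}
S.~Bansal, L.~Kavraki, M.~Y. Vardi, and A.~Wells.
Synthesis from satisficing and temporal goals. In \emph{AAAI}, 2022.

\bibitem{BGRRV26}
N.~Bertrand, P.~Ghorpade, S.~Rajasekaran, S.~Rubin, and M.~Y. Vardi.
The stochastic target discounted-sum problem. arXiv:2609.03670, 2026.

\bibitem{BH14}
U.~Boker and T.~A. Henzinger.
Exact and approximate determinization of discounted-sum automata. \emph{Logical Methods in Computer Science}, 10(1), 2014.

\bibitem{BFLMS08}
P.~Bouyer, U.~Fahrenberg, K.~G. Larsen, N.~Markey, and J.~Srba.
Infinite runs in weighted timed automata with energy constraints. In \emph{FORMATS}, 2008.

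\bibitem{BCDGR11}
L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini, and J.-F. Raskin.
Faster algorithms for mean-payoff games. \emph{Formal Methods in System Design}, 38(2), 2011.

\bibitem{BHRR19}
V.~Bruy\`ere, Q.~Hautem, M.~Randour, and J.-F. Raskin.
Energy mean-payoff games. In \emph{CONCUR}, 2019.

\bibitem{CAHS03}
A.~Chakrabarti, L.~de~Alfaro, T.~A. Henzinger, and M.~Stoelinga.
Resource interfaces. In \emph{EMSOFT}, 2003.

\bibitem{CKS81}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
Alternation. \emph{Journal of the ACM}, 28(1), 1981.

\bibitem{CD12}
K.~Chatterjee and L.~Doyen.
Energy parity games. \emph{Theoretical Computer Science}, 458, 2012.

\bibitem{CHOV17}
K.~Chatterjee, T.~A. Henzinger, J.~Otop, and Y.~Velner.
Quantitative fair simulation games. \emph{Information and Computation}, 254, 2017.

\bibitem{MP26}
Explicit strongly polynomial bounds for mean-payoff and parity games. Preprint, arXiv:2612.09645, 2026.

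\bibitem{Hack76}
M.~Hack.
Petri net languages. Technical Report 159, MIT Laboratory for Computer Science, 1976.

\bibitem{JS07}
P.~Jan\v{c}ar and Z.~Sawa.
A note on emptiness for alternating finite automata with a one-letter alphabet. \emph{Information Processing Letters}, 104(5), 2007.

\bibitem{JLS15}
M.~Jurdzi\'nski, R.~Lazi\'c, and S.~Schmitz.
Fixed-dimensional energy games are in pseudo-polynomial time. In \emph{ICALP}, 2015.

\bibitem{Minsky67}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{RBV23}
S.~Rajasekaran, S.~Bansal, and M.~Y. Vardi.
Multi-agent systems with quantitative satisficing goals. In \emph{IJCAI}, 2023.

\bibitem{Shapiro68}
J.~F. Shapiro.
Turnpike planning horizons for a Markovian decision model. \emph{Management Science}, 14(5), 1968.

\bibitem{Shapley53}
L.~S. Shapley.
Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39(10), 1953.

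\bibitem{ZP96}
U.~Zwick and M.~Paterson.
The complexity of mean payoff games on graphs. \emph{Theoretical Computer Science}, 158, 1996.

\end{thebibliography}
\end{document}
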